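\documentclass[11pt, DIV=12]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathtools}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\relu}{\mathrm{ReLU}}
\newcommand{\trelu}{\mathrm{TrReLU}}
\newcommand{\bool}{\mathrm{bool}}
\newcommand{\gate}{\mathrm{gate}}
\newcommand{\dm}{\Diamond}
\newcommand{\MPLang}{\text{-}\mathrm{MPLang}}
\newcommand{\TL}{\text{-}\mathrm{TL}}
\newcommand{\RR}{\mathcal{R}}

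\title{The Counting Arity of ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\emergencystretch=2em
\maketitle

\begin{abstract}
We prove that \emph{no} fixed tensor order lets sum-aggregation graph neural networks with eventually constant activations express all Boolean queries of plain ReLU message passing. The trade-off is exact. Summing such activations over $k$-tuples of nodes yields all queries of rational $\relu\MPLang$ with $d$ nested ReLUs if and only if $d\le k$. The lower bound allows real coefficients, linear layers that sum over arbitrary patterns, and arbitrary finite-valued o-minimal update functions. As a consequence, no extension of first-order or fixed-point logic by finitely many o-minimal counting quantifiers subsumes ReLU-GNNs. For $\tanh$, the exact condition is $d\le k+1$. For classification with a margin, sigmoidal activations obey a dichotomy: those that saturate superpolynomially fast need $k\ge d$, whereas those that saturate at a polynomial rate, such as $\arctan$, express every rational ReLU query with $k=1$.
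\end{abstract}

\section{Introduction}
A graph neural network (GNN) alternates linear maps, which sum features along the graph, with a pointwise activation function. It classifies a node by the sign of the number computed there. For message passing with activations from a set $\Sigma$, these computations are described by the language $\Sigma\MPLang$ \cite{GSV}. With the truncated ReLU and rational weights, the resulting Boolean queries are well understood. They are those of modal logics that compare numbers of neighbours \cite{BLT} or, when linear layers are present, numbers of walks \cite{logicalview,KL}. For ReLU, Grohe \cite{Grohe} gave an upper bound in a counting logic of a different kind, whose variables also range over numbers.

Barcel\'o, Geerts, Lanzinger, Pakhomenko and Van den Bussche \cite{source} recently found a Boolean query of $\relu\MPLang$ that message passing with eventually constant activations cannot express. Their theorem does not say how wide this gap is. Their query is a comparison between numbers of \emph{pairs} of nodes, so it becomes expressible once we sum over pairs. It was therefore conceivable that a bounded-activation GNN of some fixed higher order, or a logic with a few more counting quantifiers, subsumes all ReLU-GNNs. Arguments about distinguishing power cannot exclude this, because those formalisms distinguish at least as many graphs as message passing does.

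We show that no fixed order suffices, and we determine what each ReLU layer costs. We use a tensor language that allows any number of variables and sums over arbitrary patterns. Its only restricted resource is the \emph{arity}: the number of indices over which the output of an activation is summed. GNNs of order $k$ have arity at most $k$. Let $\RR_d$ be the class of Boolean queries of rational $\relu\MPLang$ with at most $d$ nested ReLUs. For all $d,k\ge1$ we prove the following.
\begin{center}
\begin{tabular}{lll}
\toprule
Activations & Classification & Arity $k$ subsumes $\RR_d$\\
\midrule
$\trelu$, plus any eventually constant ones & by sign & iff $d\le k$\\
$\tanh$ or the logistic function & by sign & iff $d\le k+1$\\
fast sigmoidal (e.g.\ $\tanh$) & with margin & iff $d\le k$\\
slow sigmoidal (e.g.\ $\arctan$, softsign) & with margin & always\\
\bottomrule
\end{tabular}
\end{center}
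The first line remains true if we add all finite-valued functions of several variables that are definable in an o-minimal structure. These include all comparisons between polynomials or exponentials of counts. Hence the counting logics that describe truncated ReLU cannot be made to cover ReLU by adding finitely many such quantifiers, even together with recursion. The last line shows that, in this setting, boundedness is not what limits an activation. What matters is the rate at which it saturates.

Arity hierarchies have a long history in finite model theory. Hella's hierarchy \cite{Hella} rests on structures that pebble games with counting cannot distinguish, and so does not apply to message-passing queries. Closer to our work are the lower bounds of Kolaitis and V\"a\"an\"anen \cite{KV} for unary quantifiers, and Luosto's results on vectorised cardinality quantifiers \cite{Luosto00,Luosto12}. In particular, Luosto showed by Ramsey theory that finitely many monadic quantifiers, however wild, cannot compare numbers of pairs. Our lower bound holds at every arity, but for o-minimal quantifiers only. Among results on GNNs, Khalife and Tonelli-Cueto \cite{KT} use superpolynomial saturation to show that message passing with $\tanh$ misses a graded modal query when a margin is required. S\"alzer, Bergstr\"a{\ss}er and Lin \cite{SBL} study the direction opposite to ours, expressing polynomial counting constraints by message passing.

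From \cite{source} we take the plan of evaluating expressions on a parametrised graph family and comparing two nearby parameter points on opposite sides of a critical surface. We add two ingredients. The first is a family on which arity becomes polynomial degree. The second is a use of the small subalgebra theorem of Ananyan and Hochster \cite{AH}, which shows that few polynomials of low degree cannot locate the critical surface, however they are combined.

\paragraph{AI disclosure.} The results and the text of this paper were produced by an AI system. The proofs have not been checked by a human or a proof assistant.

\section{Preliminaries}\label{sec:prelim}
All graphs are finite, nonempty, simple and undirected, and carry one Boolean node feature $P$. (Our upper bounds hold for any number of Boolean features, with the same proofs.) We write $V$ for the node set and $x\sim y$ for adjacency. The expressions of $\Sigma\MPLang$ are
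\[
e\ \Coloneqq\ 1\ \mid\ P\ \mid\ \lambda e\ \mid\ e+e\ \mid\ \dm e\ \mid\ \sigma(e),\qquad \lambda\in\R,\ \sigma\in\Sigma,
\]
where $(\dm e)(v)=\sum_{w\sim v}e(w)$ and everything else is evaluated pointwise. We put $\relu(x)=\max\{0,x\}$ and $\trelu(x)=\min\{1,\relu(x)\}$, and we let $\bool(x)$ be $1$ for $x>0$ and $0$ otherwise.

The \emph{Boolean query} of an expression $e$ selects the nodes where $e>0$. For a language $L$, the class of these queries is $\bool(L)$. An expression defines its query \emph{with margin} if $|e|\ge1$ at all nodes of all graphs. The \emph{ReLU depth} of an expression is its maximal number of nested ReLUs. The class $\RR_d$ consists of the Boolean queries of $\relu\MPLang$ expressions with rational coefficients and ReLU depth at most $d$. Since ReLU is positively homogeneous, integer coefficients give the same class.

To describe higher-order networks we use a variant of the tensor language of Geerts and Reutter \cite{GR}. From now on, members of $\Sigma$ may take several arguments. The expressions of $\Sigma\TL$ are
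\[
e\ \Coloneqq\ 1\ \mid\ \lambda e\ \mid\ e+e\ \mid\ \textstyle\sum_{\bar y:\varphi}e\ \mid\ \sigma(e_1,\dots,e_c),\qquad\lambda\in\R,\ \sigma\in\Sigma .
\]
Here $\bar y$ is a possibly empty tuple of distinct node variables, and $\varphi$ is a Boolean combination of atoms $P(x)$, $x\sim y$ and $x=y$, in arbitrary variables. The sum binds $\bar y$ and ranges over all its values that satisfy $\varphi$. An expression with one free variable defines a Boolean query as above.

\begin{definition}[Arity]
An occurrence of $\sigma(e_1,\dots,e_c)$ is \emph{summed over} those of its free variables that are bound between it and the nearest enclosing activation, or the top of the expression if there is none. An expression has \emph{arity} at most $k$ if no occurrence is summed over more than $k$ variables. These expressions form the language $\Sigma\TL[k]$.
\end{definition}

Variables that are not free in an activation can be summed without limit. For example, the number of copies of any fixed subgraph needs no activation at all. So $\Sigma\TL[1]$ already distinguishes all non-isomorphic graphs.

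By distributing sums, renaming bound variables and merging nested sums, we can put each $\Sigma\TL[k]$ expression in \emph{normal form}. This is a linear combination of \emph{terms}
\begin{equation}\label{eq:term}
\textstyle\sum_{\bar y\bar z:\varphi}\alpha,\qquad |\bar y|\le k,\quad\text{no variable of $\bar z$ is free in $\alpha$},
\end{equation}
where $\alpha$ is $1$ or an activation applied to normal forms. The \emph{width} of a normal form is the largest value of $|\bar x|+|\bar y|+|\bar z|$ over its terms at all nesting levels, where $\bar x$ lists the free variables of the term.

Fix an o-minimal expansion of the real field in which $\exp$ and $\arctan$ are definable, for example $\R_{\mathrm{an},\exp}$ \cite{DM}. Sets and functions definable in it, with parameters, are called \emph{tame}. We need the following standard properties \cite{Dries}. A tame function $\R\to\R$ is $C^2$ outside a finite set and is monotone near $+\infty$ and near $-\infty$. Tame sets have a dimension, which behaves as usual under inclusions, finite unions and products, and
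\begin{equation}\label{eq:frontier}
\dim(\overline S\setminus S)<\dim S\qquad\text{for tame }S\neq\emptyset,
\end{equation}
where $\dim\emptyset=-\infty$. A semialgebraic set has the same dimension as its Zariski closure \cite[Section~2.8]{BCR}.

\begin{definition}[Eventually constant functions and tests]
A function $\R\to\R$ is \emph{eventually constant} if it is constant on $(-\infty,-a]$ and on $[a,\infty)$ for some $a$. Nothing is assumed in between. A \emph{tame test} is a tame function $\R^c\to\R$ with finite range.
\end{definition}

An example of a tame test is a feedforward network with ReLU, $\tanh$ or exponential units whose output is quantised to finitely many values.

\begin{definition}[Sigmoidal functions]
A function $\sigma:\R\to\R$ is \emph{sigmoidal} if it is tame and Lipschitz, has distinct finite limits $\sigma(\pm\infty)$, and satisfies $|\sigma(x)-\sigma(\pm\infty)|=O(|x|^{-a})$ as $x\to\pm\infty$ for some $a>0$. It is \emph{fast} if this holds for every $a>0$, and \emph{slow} otherwise.
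\end{definition}

Thus $\trelu$, $\tanh$ and the logistic function are fast, while $\arctan$ and the softsign $x/(1+|x|)$ are slow.

\section{The main theorems}
We start with the observation that one index per ReLU layer is enough.

\begin{proposition}\label{prop:upper}
Let $e$ be a $\relu\MPLang$ expression with integer coefficients and ReLU depth at most $d$. Then $e$ has the same values as a $\bool\TL$ expression with integer coefficients in which every activation has at most $d$ free variables. Consequently, $\RR_d\subseteq\bool(\trelu\TL[d])$.
\end{proposition}
\begin{proof}
We claim that $e(x)$ is an integer combination of sums
\[
\sum_{\bar y:\varphi}\ \prod_{i=1}^r\bool\bigl(e_i(y_i)\bigr),
\]
where $r$ is at most the ReLU depth of $e$, each $y_i$ is $x$ or belongs to $\bar y$, and each $e_i$ is the argument of a ReLU in $e$. This holds for $1$ and $P$ and is preserved by linear combinations. An application of $\dm$ adds a summation variable and an adjacency atom. An application of ReLU adds one factor, because $\relu(e')=\bool(e')\cdot e'$.

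Now write each product as $\bool\bigl(\sum_i\bool(e_i(y_i))-r+1\bigr)$ and translate the $e_i$ recursively. All values are integers, and on integers $\bool$ agrees with $\trelu$.
\end{proof}

Our main result says that this cannot be improved. It is witnessed by the expressions
\begin{equation}\label{eq:E}
\boxed{\ E_0\coloneqq 1-P-\dm P,\qquad E_{i+1}\coloneqq\dm\relu(E_i)-\dm P.\ }
\end{equation}
The expression $E_d$ has ReLU depth $d$. It is computed by a GNN with $d$ hidden ReLU layers, two features per layer, and weights in $\{-1,0,1\}$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $k\ge1$, and let $\Sigma$ consist of eventually constant functions and tame tests. Then no $\Sigma\TL[k]$ expression defines the Boolean query of $E_{k+1}$. In particular, if $\trelu\in\Sigma$, then
\[
\RR_d\subseteq\bool(\Sigma\TL[k])\iff d\le k .
\]
\end{theorem}

For the logical counterpart we use counting terms in the style of \cite{KS}. The term $\#\bar y.\psi$ denotes the number of tuples $\bar y$ that satisfy $\psi$. A \emph{tame counting quantifier of arity $k$} is given by a tame relation $R\subseteq\R^c$. It forms the formulas $R(\#\bar y_1.\psi_1,\dots,\#\bar y_c.\psi_c)$ with $|\bar y_i|\le k$. The existential quantifier is an example, as are all linear and polynomial comparisons of counts. Variables range over nodes only.

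\begin{corollary}\label{cor:logic}
The Boolean query of $E_{k+1}$ is not definable in first-order logic with tame counting quantifiers of arity $k$. This remains true with infinite conjunctions and disjunctions, provided the formula uses finitely many variables and finitely many relations $R$.
\end{corollary}

On finite graphs, fixed points unfold into infinitary formulas with finitely many variables (see \cite{KV}). So no fixed-point logic with finitely many tame counting quantifiers subsumes ReLU-GNNs.

The next two theorems treat activations that need not reach their limits. The first also covers the logistic function, which is an affine reparametrisation of $\tanh$.

\begin{theorem}\label{thm:tanh}
For $d,k\ge1$, we have $\RR_d\subseteq\bool(\tanh\TL[k])$ if and only if $d\le k+1$.
\end{theorem}

\begin{theorem}[Dichotomy]\label{thm:dichotomy}
Let $\sigma$ be sigmoidal and let $d,k\ge1$.
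\begin{enumerate}
\item If $\sigma$ is fast, then $\sigma\TL[k]$ defines all queries of $\RR_d$ with margin if and only if $d\le k$.
\item If $\sigma$ is slow, then $\sigma\TL[1]$ defines all queries of $\RR_d$ with margin. It is even enough to extend $\sigma\MPLang$ by the operation $e\mapsto|V|\cdot e$.
\end{enumerate}
\end{theorem}

\begin{remark}[GNN formulation]
Consider a network that applies its activations to tensors of order at most $k$ and whose linear layers are sums over fixed patterns. It translates directly into $\Sigma\TL[k]$. This covers $k$-GNNs \cite{Morris} and invariant graph networks of order $k$ \cite{Maron}, with weights independent of the graph size. One may add identity layers, global sum readouts and subgraph counts as inputs. Whatever its depth and dimension, such a network misses $E_{k+1}$ if it uses truncated ReLU, and $E_{k+2}$ if it uses $\tanh$. We exclude products of computed values and division by $|V|$. Either operation lets truncated ReLU simulate ReLU, the first by $\relu(x)=x\cdot\trelu(x)$ on integers and the second by Remark~\ref{rem:mix}.
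\end{remark}

\paragraph{Proof strategy.}
Put $d=k+1$. We build graphs $G_N(u)$ from cliques, where the $j$-th clique has $Nu_j$ nodes without a $P$-neighbour. The expression $E_d$ counts walks through such nodes, and so detects the sign of $u_1^d+\dots+u_m^d-m$. The other nodes of each clique are chosen so that counts of small patterns do not depend on $u$. Dependence on $u$ can then enter only through summed activations, and each summed index adds at most one to the degree. Hence an activation in an expression of arity $k$ sees only a bounded number of polynomials of degree less than $d$. For large $m$, these carry too little information to follow the critical surface, and we can make all activations constant on a small ball that the surface crosses.

\section{The graph family}\label{sec:graphs}
Fix integers $k,s\ge1$ and $m\ge2$. Throughout Sections~\ref{sec:graphs}--\ref{sec:siglower} we put $d\coloneqq k+1$. Let
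\[
\Theta\coloneqq\bigl\{u\in\R^{2m}:|u_j-1|<2^{-s-2}\text{ for all }j\bigr\}.
\]
A pair $(N,u)\in\N\times\Theta$ is \emph{admissible} if $N\ge2^d+2s$ and $Nu\in\Z^{2m}$. Each rational $u\in\Theta$ is admissible with arbitrarily large $N$. For $1\le j\le2m$ and $0\le t\le s+1$, define the integer
\[
n_{j,t}\coloneqq N+N(u_j-1)(-1)^t\binom{s+1}{t}.
\]
Then $s<N/2<n_{j,t}<2N$ and $n_{j,0}=Nu_j$. The $(s+1)$-st finite difference of a polynomial of degree at most $s$ is zero, so
\begin{equation}\label{eq:moments}
\sum_{t=0}^{s+1}n_{j,t}\,q(t)=N\sum_{t=0}^{s+1}q(t)\qquad\text{whenever }\deg q\le s .
\end{equation}

Put $J_1=\{1,\dots,m\}$ and $J_2=\{m+1,\dots,2m\}$. The graph $G_N(u)$ consists of the following parts.
\begin{itemize}
\item An \emph{apex} $o_\star$, adjacent to two \emph{roots} $o_1,o_2$. Each root has $mN^d-1$ pendant \emph{leaves}.
\item For each $j\in J_i$, a clique $C_j$ of \emph{centres}, all adjacent to $o_i$. For each $t$, exactly $n_{j,t}$ of them have \emph{level} $t$.
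\item For each centre of level $t$, a set of $tN^d$ pendant leaves.
\end{itemize}
There are no further edges. We set $P=1$ on the leaves and the apex, and $P=0$ elsewhere. The second root is needed only for Theorem~\ref{thm:tanh}.

The critical surfaces are given by
\[
F_i(u)\coloneqq\sum_{j\in J_i}u_j^d-m,\qquad H_i\coloneqq\{u\in\Theta:F_i(u)=0\},\qquad Z\coloneqq H_1\cap H_2 .
\]
They contain $(1,\dots,1)$. The gradient of $F_i$ has no zero in $\Theta$, so $F_i$ takes both signs near each point of $H_i$.

\begin{fact}\label{fact:surface}
The polynomial $F_i$ is irreducible, and it divides every polynomial that vanishes on a nonempty relatively open subset of $H_i$. No nonzero polynomial of degree at most $k$ vanishes on a nonempty relatively open subset of $H_i$ or of $Z$.
\end{fact}
\begin{proof}
The projective hypersurface $\sum_{j=1}^mu_j^d=mu_0^d$ is smooth and has positive dimension, so it is irreducible over $\CC$. A nonempty open piece of $H_i$ is a real manifold of codimension one, and is therefore Zariski dense in $\{F_i=0\}$. This gives divisibility, and also the claim on $H_i$ because $\deg F_i>k$. Finally, $Z$ is a product of two such real hypersurfaces in $\R^m$. Apply the claim just proved first to the variables in $J_1$, and then to the coefficients, which are polynomials in the variables in $J_2$.
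\end{proof}

\section{Evaluation of expressions on the graph family}\label{sec:evaluation}
We first compute the separating expressions.

\begin{proposition}\label{prop:value}
In $G_N(u)$ we have
\[
E_d(o_i)=N^dF_i(u)+O(N^{d-1}),\qquad E_{d+1}(o_\star)=\relu\bigl(E_d(o_1)\bigr)+\relu\bigl(E_d(o_2)\bigr).
\]
\end{proposition}
\begin{proof}
Write $x_j=Nu_j$. The value of $\dm P$ is $mN^d$ at a root, $tN^d$ at a centre of level $t$, and $0$ at the leaves and the apex. We show for $0\le\ell\le d-1$ that $\relu(E_\ell)$ equals $(x_j-1)^\ell$ at the centres of level $0$ in $C_j$, and vanishes at all other nodes.

This is clear for $\ell=0$. Suppose it holds for some $\ell\le d-2$. At a centre of level $0$ in $C_j$ we get $E_{\ell+1}=(x_j-1)^{\ell+1}$. Since $x_j(x_j-1)^\ell\le(2N)^{d-1}\le N^d$, we get $E_{\ell+1}\le0$ at the other centres and at the roots. At the leaves and the apex, $E_{\ell+1}=0$.

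It follows that $E_d(o_i)=\sum_{j\in J_i}x_j(x_j-1)^{d-1}-mN^d$. The second identity is immediate from \eqref{eq:E}.
\end{proof}

To evaluate arbitrary expressions we classify tuples of at most $s$ nodes. A \emph{star} is a centre or a root together with its leaves. A leaf of a centre inherits the level of that centre. The \emph{shape} of a tuple records
\begin{itemize}
\item for each entry, whether it is the apex, the root $o_i$, a leaf of $o_i$, a centre in $C_j$, or a leaf of a centre in $C_j$, including the index $i$ or $j$;
\item which entries are equal, and which lie in a common star.
\end{itemize}
The shape determines all atomic formulas. The \emph{type} of a tuple consists of its shape and the levels of those entries that have one. The same finitely many types occur in all graphs $G_N(u)$. Put
\[
A_r\coloneqq\Bigl\{a_0+\sum_{i\ge1}a_i(u)N^i\in\R[N,u]\ :\ a_0\in\R,\ \deg a_i\le r\Bigr\},
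\]
so that $A_rA_{r'}\subseteq A_{r+r'}$. The \emph{leading coefficient} of a nonzero element of $\R[N,u]$ always refers to the variable $N$. It is a polynomial in $u$.

\begin{lemma}[Counting extensions]\label{lem:count}
Fix the type of $\bar x$. The following hold for all admissible $(N,u)$.
\begin{enumerate}
\item Let $\varphi(\bar x,\bar z)$ be quantifier-free, with $|\bar x|+|\bar z|\le s$. The number of $\bar z$ satisfying $\varphi$ is given by a polynomial in $N$ alone, of degree at most $(d+1)|\bar z|$.
\item Let $|\bar x|+|\bar y|\le s$. The number of $\bar y$ for which $\bar x\bar y$ has a prescribed type is given by a polynomial in $A_{|\bar y|}$, of degree at most $(d+1)|\bar y|$ in $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Call a function on tuples \emph{$r$-simple} if, on each shape, it is a polynomial in $N$ and the levels of the entries, which does not involve $u$ and has degree at most $r$ in the levels and at most $(d+1)r$ in $N$. The indicator of $\varphi$ is $0$-simple. It suffices to show that if $h(\bar x,z)$ is $r$-simple and $r<s$, then $\sum_zh(\bar x,z)$ is $(r+1)$-simple. Fix the shape of $\bar x$ and split the sum according to the shape of $\bar xz$. There are three cases.

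If $z$ is an entry of $\bar x$, the apex, a root, or the centre of a star that $\bar x$ meets, then there is one choice for $z$. Its level, if it has one, is a level of $\bar x$.

If $z$ is a new leaf of a root, or of a star that $\bar x$ meets, then there are $mN^d-a$ or $tN^d-a$ choices. Here $a$ depends only on the shape and $t$ is a level of $\bar x$. All choices give the same value of $h$.

Otherwise $z$ belongs to the star of a centre $w\in C_j$, and $\bar x$ does not meet this star. Let $q(t)$ be the polynomial for $h$ with the level of $z$ set to $t$, multiplied by $tN^d$ if $z$ is a leaf. We must sum $q(\text{level of }w)$ over all such $w$. The degree of $q$ in $t$ is at most $r+1\le s$. So by \eqref{eq:moments} the sum over \emph{all} $w\in C_j$ is $N\sum_tq(t)$, which does not involve $u$. From this we subtract one value of $q$ for each star of $C_j$ that $\bar x$ meets.

In each case the degree in the levels grows by at most one, and the degree in $N$ by at most $d+1$.

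(2) If the prescribed type does not extend that of $\bar x$, the number is zero. Otherwise choose the entries of $\bar y$ one at a time. At each step the number of choices is one of
\[
1,\qquad mN^d-a,\qquad tN^d-a,\qquad n_{j,t}-a,\qquad(n_{j,t}-a)\,tN^d,
\]
where $a,j,t$ depend only on the prescribed type. Each of these lies in $A_1$ and has degree at most $d+1$ in $N$.
\end{proof}

Let $A$ be the vector space of those polynomials in $A_k$ whose degree in $N$ is at most $(d+1)s$. The lemma yields the key property of the family.

\begin{proposition}[Arity bounds degree]\label{prop:degree}
Let $\Sigma$ be arbitrary, and let $f\in\Sigma\TL[k]$ be a normal form of width at most $s$ with one free variable. In $G_N(u)$, the value of each activation $\alpha$ in $f$ depends only on the type $\tau$ of its free variables; call it $\alpha_\tau(N,u)$. On each type, the value of $f$, and that of any argument of an activation in $f$, has the form
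\begin{equation}\label{eq:linear}
K_0+\sum_{\alpha,\tau}K_{\alpha,\tau}\cdot\alpha_\tau(N,u)\qquad\text{with fixed }K_0,K_{\alpha,\tau}\in A,
\end{equation}
where $\alpha$ ranges over the outermost activations in that expression.
\end{proposition}
\begin{proof}
We use induction on the nesting of activations. Consider a term \eqref{eq:term} and fix the type of its free variables $\bar x$. Group the summands by the type of $\bar x\bar y$, which determines the value of $\alpha$. For each such type, the number of choices for $\bar y$ lies in $A_k$ by Lemma~\ref{lem:count}(2). The number of subsequent choices for $\bar z$ lies in $A_0$ by Lemma~\ref{lem:count}(1). Their product lies in $A$. Linear combinations of terms therefore have the form \eqref{eq:linear}, and applying an activation keeps values constant on types.
\end{proof}

\section{Asymptotic stability}\label{sec:stability}
A \emph{window} is an open ball $U\subseteq\Theta$ whose centre lies on $H_1$. A statement holds \emph{eventually on $U$} if there is $N_0$ such that it holds for all admissible $(N,u)$ with $u\in U$ and $N\ge N_0$.

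\begin{definition}[Asymptotic stability]
A real function of admissible pairs is \emph{asymptotically stable} if every window contains a window on which the function is eventually equal to a single constant.
\end{definition}

By shrinking repeatedly, we can make finitely many asymptotically stable functions constant on a common window.

\begin{lemma}\label{lem:stable}
For all $k,s,c\ge1$ there is $m\ge2$ with the following property. Let $\Sigma$ consist of eventually constant functions and tame tests with at most $c$ arguments, and let $f$ be as in Proposition~\ref{prop:degree}. Then $\alpha_\tau$ is asymptotically stable for every activation $\alpha$ in $f$ and every type $\tau$.
\end{lemma}

We prove the lemma in Section~\ref{sec:stability-holds}, after deriving the main theorem from it.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
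Suppose that $f\in\Sigma\TL[k]$ defines the Boolean query of $E_{k+1}=E_d$. We may assume $\bool\in\Sigma$. The expression $\bool(f)$ also has arity at most $k$. Let $s$ be the width of a normal form for it, and let $c$ bound the number of arguments of its activations. Choose $m$ by Lemma~\ref{lem:stable}. Then there is a window $U$ on which the value of $\bool(f)$ at $o_1$ is eventually a single constant.

The ball $U$ contains rational points $u^+$ and $u^-$ with $F_1(u^+)>0>F_1(u^-)$. Take a large $N$ that is admissible with both. By Proposition~\ref{prop:value}, the query of $E_d$ selects $o_1$ in $G_N(u^+)$ but not in $G_N(u^-)$. Since $f$ gives the same answer in both graphs, we have a contradiction.

The last sentence of the theorem now follows with Proposition~\ref{prop:upper}.
\end{proof}

\section{Bounded arity implies asymptotic stability}\label{sec:stability-holds}
A test may multiply its arguments, so a degree bound alone does not control it. We use the following result, which is Corollary~B of \cite{AH} with $\eta=1$. A \emph{form} is a homogeneous polynomial.

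\begin{fact}[Ananyan and Hochster]\label{fact:AH}
For all $r,k$ there is a bound $B(r,k)$, independent of the number of variables, such that any $r$ complex forms of degrees between $1$ and $k$ lie in a subalgebra $\CC[g_1,\dots,g_b]$ with $b\le B(r,k)$. Here $g_1,\dots,g_b$ is a regular sequence of forms of degrees between $1$ and $k$ that generates a prime ideal.
\end{fact}

\begin{lemma}\label{lem:image}
Let $m>2B(rk,k)$, and let $p:\R^{2m}\to\R^r$ be a polynomial map of degree at most $k$. Then $\dim p(H_1\cap U)=\dim p(\R^{2m})$ for every window $U$.
\end{lemma}
\begin{proof}
Apply Fact~\ref{fact:AH} to the homogeneous components of positive degree of the coordinates of $p$. This gives forms $g=(g_1,\dots,g_b)$, with $2b<m$, such that $\CC[g]$ contains those coordinates. Let $T=u_1^d+\dots+u_m^d$, the top-degree part of $F_1$.

We first show that $T$ is not in the ideal $(g)$. Otherwise $T=\sum_ig_ih_i$, where each $h_i$ is zero or a form of positive degree, since $d>k$. Then $\nabla T$ vanishes on the common zero set of all $g_i$ and $h_i$. This set contains the origin, so its codimension is at most $2b$. But $\nabla T$ vanishes only where $u_1=\dots=u_m=0$, a subspace of codimension $m>2b$.

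Since $(g)$ is prime, $g_1,\dots,g_b,T$ is a regular sequence. Regular sequences of forms of positive degree can be permuted, so $g$ is a regular sequence in the graded algebra $\CC[u]/(T)$. In particular it is algebraically independent there. Thus $T$ divides no nonzero element of $\CC[g]$. Neither does $F_1$, because the top-degree part of such an element would lie in $\CC[g]$ and be divisible by $T$.

Now let a polynomial $Q$ vanish on $p(H_1\cap U)$. By Fact~\ref{fact:surface}, $F_1$ divides $Q\circ p\in\CC[g]$, so $Q\circ p=0$. Hence the semialgebraic sets $p(H_1\cap U)$ and $p(\R^{2m})$ have the same Zariski closure, and so the same dimension.
\end{proof}

\begin{lemma}\label{lem:onestep}
Given $k,s,c$, put $r=c\bigl((d+1)s+1\bigr)$ and let $m>2B(rk,k)$, $m\ge2$. Let $\sigma$ be eventually constant, or a tame test with at most $c$ arguments. Then $\sigma$ applied to polynomials from $A$ is asymptotically stable.
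\end{lemma}
\begin{proof}
Let $U$ be a window.

\smallskip\noindent
\emph{Eventually constant functions.} Let $q\in A$ be the argument. If $q$ is constant, there is nothing to prove. Otherwise $q$ has positive degree in $N$, and its leading coefficient has degree at most $k$. By Fact~\ref{fact:surface}, this coefficient is nonzero at some point of $H_1\cap U$. On a small window around that point there are a fixed sign and a $\gamma>0$ such that
\begin{equation}\label{eq:diverge}
\pm q(N,u)\ge\gamma N\qquad\text{for all large $N$, uniformly in $u$}.
\end{equation}
So $\sigma(q)$ is eventually a single constant there. This case works for every $m\ge2$.

\smallskip\noindent
\emph{Tame tests.} Write the arguments as $q_i=\sum_\ell p_{i,\ell}(u)N^\ell$. Their coefficients, padded with zeros, form a polynomial map $p:\R^{2m}\to\R^r$ of degree at most $k$. Put $X=p(\R^{2m})$ and $b=\dim X$. On $X\times(0,1)$ define the tame function
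\[
\chi(y,\eta)\coloneqq\sigma\Bigl(\bigl(\textstyle\sum_\ell y_{i,\ell}\,\eta^{-\ell}\bigr)_i\Bigr).
\]
The function we must stabilise is $\chi(p(u),1/N)$.

Let $Y\subseteq X\times(0,1)$ be the set of points at which $\chi$ is not locally constant. Each such point lies in $\overline S\setminus S$ for one of the finitely many level sets $S$ of $\chi$. These have dimension at most $b+1$, so $\dim Y\le b$ by \eqref{eq:frontier}. A second application of \eqref{eq:frontier} shows that $\{y:(y,0)\in\overline Y\}$ has dimension less than $b$.

By Lemma~\ref{lem:image}, there is therefore $u^*\in H_1\cap U$ with $(p(u^*),0)\notin\overline Y$. Choose a window $U'\subseteq U$ around $u^*$ and $N_0>1$ such that $(p(u),1/N)\notin Y$ for all $u\in U'$ and all real $N>N_0$. Then $\chi(p(u),1/N)$ is locally constant on the connected set $U'\times(N_0,\infty)$, and hence constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
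Choose $m$ as in Lemma~\ref{lem:onestep}, and use induction on the nesting of activations. Given $\alpha$, $\tau$ and a window, shrink the window until all activations inside $\alpha$ are eventually equal to constants, on all types. By \eqref{eq:linear}, the arguments of $\alpha$ on $\tau$ are then eventually equal to polynomials in $A$. Lemma~\ref{lem:onestep} gives a smaller window on which $\alpha_\tau$ is eventually a single constant.
\end{proof}

The value of $m$ does not depend on the number of activations. This is what lets us handle infinitary formulas.

\begin{proof}[Proof of Corollary~\ref{cor:logic}]
Consider a formula with $s$ variables and finitely many relations $R$, each with at most $c$ arguments. Choose $m$ as in Lemma~\ref{lem:onestep}. View assignments as $s$-tuples. A set of types of $s$-tuples defines a set of assignments in each graph $G_N(u)$.

Suppose that $\psi_1,\dots,\psi_c$ are given by sets of types, and fix the type of an assignment. By Lemma~\ref{lem:count}(2), each count $\#\bar y_i.\psi_i$ with $|\bar y_i|\le k$ is a polynomial in $A$. The indicator of $R$ is a tame test, so the truth value of $R(\#\bar y_1.\psi_1,\dots,\#\bar y_c.\psi_c)$ is asymptotically stable. There are finitely many choices for $R$, the tuples $\bar y_i$, the sets of types and the type of the assignment. Hence one window $U$ and one threshold $N_0$ make all these truth values constant.

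By induction, every subformula is now given by one and the same set of types in all graphs $G_N(u)$ with $u\in U$ and $N\ge N_0$. Indeed, this holds for atoms and is preserved by negation, arbitrary conjunctions and disjunctions, and the quantifiers. So the formula gives the same answer at $o_1$ in all these graphs, whereas $E_{k+1}$ does not (Section~\ref{sec:mainproof}).
\end{proof}

\section{Lower bounds for sigmoidal activations}\label{sec:siglower}
In this section we take $m=2$, and $s$ is the width of a normal form of the expression $f$ under consideration.

\begin{lemma}\label{lem:fast}
If $\sigma$ is fast, then no $f\in\sigma\TL[k]$ defines the query of $E_{k+1}$ with margin.
\end{lemma}
\begin{proof}
Call a function \emph{negligible} on a window if, for every $a$, it is eventually at most $N^{-a}$ in absolute value there. We show by induction that, on a suitable window, every $\alpha_\tau$ is a constant plus a negligible function. By \eqref{eq:linear}, the argument of $\alpha$ is $q+h$ with $q\in A$ and $h$ negligible. If $q$ is constant, then $\sigma(q+h)-\sigma(q)$ is negligible because $\sigma$ is Lipschitz. Otherwise shrink the window so that \eqref{eq:diverge} holds. Then $\sigma(q+h)-\sigma(\pm\infty)$ is negligible because $\sigma$ is fast.

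In the same way $f(o_1)=q+h$. After one more shrinking, $f(o_1)$ therefore has a limit in $[-\infty,\infty]$ as $N\to\infty$, and this limit is the same for all rational $u$ in the window. But by Proposition~\ref{prop:value} and the margin, the limit must be at least $1$ where $F_1>0$, and at most $-1$ where $F_1<0$.
\end{proof}

Without a margin, the negligible part can decide the sign. For $\tanh$ we show that it can follow one critical surface but cannot turn the corner where two of them meet.

\begin{lemma}\label{lem:tanh}
No $f\in\tanh\TL[k]$ defines the Boolean query of $E_{k+2}$.
\end{lemma}
\begin{proof}
Suppose that $f$ does. By Proposition~\ref{prop:value}, for each rational $u\in\Theta$ with $F_1(u)F_2(u)\ne0$ and all large admissible $N$,
\begin{equation}\label{eq:corner}
f(o_\star)>0\iff F_1(u)>0\ \text{ or }\ F_2(u)>0 .
\end{equation}

\smallskip\noindent
\emph{Small series.} In this proof $U\subseteq\Theta$ is an open ball centred on $Z$, which we shrink finitely often. A \emph{rate} is a polynomial $\pi\in A_k$ with zero constant term such that, for some $\gamma>0$ and all large $N$, we have $\pi(N,u)\ge\gamma N$ for all $u\in U$. A \emph{small series} is a function
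\[
\Phi(\xi_1,\dots,\xi_r),\qquad \xi_i=a_i(N,u)\,e^{-\pi_i(N,u)},
\]
where the $a_i\in\R[N,u]$ are arbitrary, the $\pi_i$ are rates, and $\Phi$ is a real power series that converges near $0$ and has no constant term. The $\xi_i$ tend to $0$ exponentially fast, uniformly on $U$.

Small series are closed under sums, and under substitution into convergent power series without constant term. They are also closed under multiplication by any $a\in\R[N,u]$. To see this, write $\Phi=\sum_i\xi_i\Phi_i$ and treat the $a\xi_i$ as new variables.

\smallskip\noindent
\emph{Expanding the expression.} We show by induction that, eventually on a suitable $U$, every $\alpha_\tau$ is a constant plus a small series. By \eqref{eq:linear}, the argument of $\alpha$ is $q+\Phi$ with $q\in A$ and $\Phi$ a small series. If $q$ is constant, expand $\tanh$ in a Taylor series at $q$. Otherwise, by Fact~\ref{fact:surface}, the leading coefficient of $q$ is nonzero somewhere on $Z\cap U$. So we can shrink $U$ until \eqref{eq:diverge} holds. Since $\tanh$ is odd, we may assume $q=q_0+\pi$ with $q_0\in\R$ and $\pi$ a rate. With $\xi=e^{-2q_0}e^{-2\pi}$ we get
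\[
\tanh(q+\Phi)=\frac{1-\xi e^{-2\Phi}}{1+\xi e^{-2\Phi}},
\]
which is $1$ plus a small series. This completes the induction. In particular, eventually on $U$ we have $f(o_\star)=q+\Phi$ with $q\in A$ and $\Phi$ a small series.

\smallskip\noindent
\emph{The sign is that of a polynomial.} We claim that, after shrinking $U$, there is a nonzero $\beta\in\R[u]$ with the following property: for every rational $u\in U$ with $\beta(u)\ne0$, the value $f(o_\star)$ has the sign of $\beta(u)$ for all large admissible $N$.

If $q\neq0$, take its leading coefficient. So let $q=0$, and write
\[
\Phi=\sum_{\nu\in\N^r}\phi_\nu\,\xi^\nu=\sum_{\nu\in\N^r}\phi_\nu\,a^\nu e^{-\nu\cdot\pi}.
\]
The $\pi_i$ are positive on $U$ for large $N$. Hence, for each polynomial $\rho$, only finitely many $\nu$ satisfy $\nu\cdot\pi=\rho$. Let $b_\rho\in\R[N,u]$ be the sum of $\phi_\nu a^\nu$ over these $\nu$, and let $S=\{\nu:b_{\nu\cdot\pi}\ne0\}$. By absolute convergence we may restrict the series to $S$. This set is nonempty, because \eqref{eq:corner} rules out that $f(o_\star)$ is eventually zero on $U$.

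There are countably many nonzero differences $\nu\cdot\pi-\nu'\cdot\pi$, and their leading coefficients have degree at most $k$. By Fact~\ref{fact:surface} and Baire's theorem, none of these coefficients vanishes at some $u^*\in Z\cap U$. Comparing values at $u^*$ for large $N$ orders the polynomials $\nu\cdot\pi$ linearly, and this order is monotone in $\nu$. By Dickson's lemma, $S$ has finitely many coordinatewise minimal elements. So there is a least $\rho$ among the $\nu\cdot\pi$ with $\nu\in S$.

Let $S'=\{\nu\in S:\nu\cdot\pi\ne\rho\}$, and let $\nu^1,\dots,\nu^h$ be its minimal elements. The coefficients $\phi_\nu$ grow at most geometrically, so for small $\xi$
\[
\sum_{\nu\in S'}|\phi_\nu\xi^\nu|=O\bigl(|\xi^{\nu^1}|+\dots+|\xi^{\nu^h}|\bigr).
\]
Each $\nu^i\cdot\pi-\rho$ has zero constant term and a leading coefficient that is positive at $u^*$. These finitely many polynomials become rates when we shrink $U$ to a small ball around $u^*$. Then, for some $\gamma>0$,
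\[
f(o_\star)=e^{-\rho}\bigl(b_\rho(N,u)+O(e^{-\gamma N})\bigr).
\]
The leading coefficient of $b_\rho$ is the required $\beta$.

\smallskip\noindent
\emph{The corner.} By \eqref{eq:corner} and the density of rational points, at every $u\in U$ with $\beta F_1F_2\ne0$ we have $\beta<0$ exactly when $F_1<0$ and $F_2<0$. Write $\beta=F_1^\ell\beta'$ with $F_1\nmid\beta'$. Since $F_1$ and $F_2$ use disjoint variables, both $H_1\cap U\cap\{F_2>0\}$ and $H_1\cap U\cap\{F_2<0\}$ are nonempty. By Fact~\ref{fact:surface}, each contains a point where $\beta'\ne0$. Near the first point, $\beta$ keeps its sign across $H_1$, so $\ell$ is even. Near the second, it changes sign, so $\ell$ is odd. This is a contradiction.
\end{proof}

\section{Upper bounds for sigmoidal activations}\label{sec:sigupper}
Let $\sigma$ be sigmoidal. After an affine change of its output, $\sigma(-\infty)=0$ and $\sigma(+\infty)=1$. Put $n=|V|+1$. Since $n\ge2$, powers of $n$ absorb constants. Multiplication by $n$ does not affect arity, because $ne=e+\sum_{z:z=z}e$ for a fresh variable $z$.

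Call a function on graphs and tuples \emph{$k$-approximable} if, for every $c$, some $\sigma\TL[k]$ expression is within $n^{-c}$ of it on all graphs. If the indicator of a query is $k$-approximable, then $\sigma\TL[k]$ defines the query with margin: take $4b-2$, where $b$ is within $1/4$ of the indicator.

\begin{lemma}\label{lem:approx}
If $e\in\relu\MPLang$ has integer coefficients and ReLU depth at most $k$, then $\bool(e)$ is $k$-approximable.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:upper}, $\bool(e)$ equals a $\bool\TL[k]$ expression whose subexpressions are integer-valued. We approximate these by structural induction. Sums and linear combinations increase errors by at most a fixed power of $n$. If $|\tilde h-h|\le1/4$, we replace $\bool(h)$ by $\sigma\bigl(n^C(\tilde h-\tfrac12)\bigr)$. The error is $O(n^{-aC})$ for a fixed $a>0$, and $C$ is ours to choose. The replacement keeps the free variables of each activation, and hence the arity.
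\end{proof}

Suppose now that $\sigma$ is not eventually constant. Replacing $\sigma(x)$ by $1-\sigma(-x)$ if needed, we may assume by tameness that $1-\sigma(x)$ has a fixed nonzero sign for large $x$. For every large integer $C$, the number
\[
\varepsilon\coloneqq|1-\sigma(n^C)|
\]
is then given by an expression without free variables, and $0<\varepsilon=O(n^{-aC})$. At this small scale, $\sigma$ can multiply a number by a truth value. The device is a difference quotient, as in classical universal approximation proofs \cite{Pinkus}.

\begin{lemma}\label{lem:scale}
Let $k\ge1$, and let $e\in\relu\MPLang$ have integer coefficients. Suppose that $\bool(e')$ is $k$-approximable for every argument $e'$ of a ReLU in $e$. Then for large $C$ there is $\tilde e\in\sigma\TL[k]$ with $|\tilde e-\varepsilon e|\le\varepsilon/4$ on all graphs. In particular, $\tilde e-\varepsilon/2$ defines the Boolean query of $e$ and has absolute value at least $\varepsilon/4$.
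\end{lemma}
\begin{proof}
The function $\sigma$ is continuous, piecewise $C^2$ and not affine. So it is $C^2$ near two points $x_0,x_1$ with $\sigma'(x_0)\neq\sigma'(x_1)$. Put $x_b=x_0+b(x_1-x_0)$ and
\[
\gate(y,b)\coloneqq\frac{\sigma(x_b+y)-\sigma(x_b)-\sigma(x_0+y)+\sigma(x_0)}{\sigma'(x_1)-\sigma'(x_0)}.
\]
If $b$ is within $\delta$ of $b_0\in\{0,1\}$, and $|y|$ and $\delta$ are small, then Taylor's theorem gives
\begin{equation}\label{eq:gate}
|\gate(y,b)-b_0y|=O\bigl(|y|(|y|+\delta)\bigr).
\end{equation}

Let $\delta=n^{-c}$ for a large $c$, and choose $C$ so that $\varepsilon\le\delta$. Translate $1$ to $\varepsilon$ and $P$ to $\gate(\varepsilon,P)$. Let the translation commute with linear combinations and $\dm$. Translate $\relu(h)$ to $\gate(\tilde h,b)$, where $b$ is within $\delta$ of $\bool(h)$. The activations of a gate have at most one free variable, so the arity is at most $k$.

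We claim that every subexpression $h$ has an exponent $D$, independent of $c$, such that for all large $c$
\[
|h|\le n^D\qquad\text{and}\qquad|\tilde h-\varepsilon h|\le n^D\varepsilon\delta .
\]
This is clear for $1$, follows from \eqref{eq:gate} for $P$, and is preserved by the linear operations. If it holds for $h$, then $|\tilde h|\le2n^D\varepsilon\le2n^D\delta$, which is small for large $c$. By \eqref{eq:gate}, $\gate(\tilde h,b)$ is then within $O(n^{2D}\varepsilon\delta)$ of $\bool(h)\cdot\varepsilon h=\varepsilon\relu(h)$. This proves the claim. Finally take $c\ge D+2$ for the exponent $D$ of $e$. The last sentence of the lemma holds because $e$ is integer-valued.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
In an expression of ReLU depth at most $k+1$, all arguments of ReLUs have ReLU depth at most $k$. So Lemmas~\ref{lem:approx} and~\ref{lem:scale} give $\RR_{k+1}\subseteq\bool(\tanh\TL[k])$. By Lemma~\ref{lem:tanh}, the inclusion fails for $\RR_{k+2}$.
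\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Part (1) follows from Lemmas~\ref{lem:approx} and~\ref{lem:fast}.

For part (2), let $\sigma$ be slow. We may assume that it is slow at $+\infty$, so that $x^\ell|1-\sigma(x)|$ is unbounded as $x\to+\infty$ for some integer $\ell$. By tameness it tends to infinity. Hence $\varepsilon\ge n^{-\ell C}$ for large $C$.

We show by induction on the ReLU depth that $\bool(e)$ is $1$-approximable for every $e$ with integer coefficients. By the induction hypothesis, Lemma~\ref{lem:scale} applies with $k=1$. The expression
\[
f\coloneqq4n^{\ell C}(\tilde e-\varepsilon/2)
\]
defines the query of $e$ with margin. So for each $c$ there is $C'$ such that $\sigma(n^{C'}f)$ is within $n^{-c}$ of $\bool(e)$. The whole construction uses only the operations of $\sigma\MPLang$ and multiplication by $n$.
\end{proof}

\begin{remark}[The lower bounds cannot be combined]\label{rem:mix}
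Neither $\trelu$ nor $\tanh$ subsumes ReLU at any fixed arity. Together they do so with message passing and one global readout, even for real coefficients. Let $e\in\relu\MPLang$. Its subexpressions are bounded by a polynomial in $|V|$. So for large $C$, the positive number $\varepsilon=1-\tanh(C|V|)$ satisfies $\varepsilon|h|\le1$ for all subexpressions $h$, on all graphs. Replacing $1$ by $\varepsilon$, $P$ by $\trelu(\varepsilon+P-1)$ and $\relu$ by $\trelu$ gives an expression whose value is exactly $\varepsilon e$. If layers may divide by $|V|$, the same works with $\trelu$ alone and $\varepsilon=(2|V|)^{-C}$.
\end{remark}

\end{document}
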